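\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption A}
\numberwithin{equation}{section}
\newcommand{\N}{\mathcal{N}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tl}{\underline{t}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Convergence of the IPAS Iterates: Different Thresholds for the Full Sample and the Mini-Batch Scenario}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The adaptive sample size method IPAS for weighted finite sums with linear equality constraints is considered. It allows a projection residual $\eta_k$ and a line search relaxation $\varepsilon_k$, and each run either reaches the full sample or keeps a mini-batch forever. We ask whether bounded iterates converge to a single point for smooth Kurdyka--\L ojasiewicz objectives and nonincreasing tolerances. The answer depends on the scenario. If the full sample is reached, summability of $\eta_k$ and $\varepsilon_k$ is enough, although the path may have infinite length. In particular, the gradient method with the Li--Fukushima line search and $\varepsilon_k=k^{-\sigma}$ converges for all $\sigma>1$, whereas finite length arguments need $\sigma>2$. In the mini-batch scenario the threshold is $\sigma=2$: for every $\sigma\in(1,2)$ there is a semialgebraic problem on which the iterates wind around a circle forever, even with exact projections. Summability of $\eta_k$ is necessary in both scenarios.
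\end{abstract}

\section{Introduction}

We study the problem
\begin{equation}\label{problem}
\min_{Ax=b} f(x):=\sum_{i=1}^N w_if_i(x),
\end{equation}
where the local functions $f_i:\R^n\to\R$ are smooth and possibly nonconvex, the weights are positive and sum to one, and $A\in\R^{m\times n}$ has rank $m$.

Kreji\'c, Krklec Jerinki\'c, Rapaji\'c and Rute\v si\'c \cite{IPAS} proposed the method IPAS for \eqref{problem}. It projects a sampled gradient step up to a residual $\eta_k$ and chooses the step size by the Li--Fukushima rule \cite{LF}, that is, the Armijo rule relaxed by $\varepsilon_k>0$. A second, independent sample, as in \cite{LSOS}, decides whether the sample size must grow. A run therefore belongs either to the \emph{full sample scenario} or to the \emph{mini-batch scenario}, in which the sample size stays below $N$. Under $\sum\eta_k^2<\infty$ and $\sum\varepsilon_k<\infty$, it is shown in \cite{IPAS} that a bounded run almost surely (a.s.) has a stationary accumulation point.

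When stationary points are not isolated, this leaves open whether the iterates settle down. We ask how fast the two tolerances must decay for the whole sequence to converge, and whether the two scenarios behave alike.

The usual tool for such questions is the Kurdyka--\L ojasiewicz (KL) inequality \cite{Loj,Kur}. It gives convergence of descent methods \cite{AMA,ABS}, also with summable errors in the gradient bound \cite{FGP}, and of max-type nonmonotone methods \cite{QTPQ}. Errors in the descent inequality itself are handled by adding their tail sum to the objective \cite{HT,QMLM}. With step sizes bounded away from zero, these arguments show that the path has finite length. For the Li--Fukushima rule with $\varepsilon_k=k^{-\sigma}$ and $\sigma\le2$, the length can be infinite even on a quadratic (see the remark after Lemma \ref{gradient}). In this range, which includes the value $\sigma=1.02$ used in \cite{IPAS}, the nonconvex results known to us concern stationarity and complexity; see \cite{GS}.

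Our approach is to remove the oscillation before applying the KL inequality. We correct each iterate by a Newton step in the directions of large curvature and show that the corrected sequence has finite length. The underlying fact, that oscillations of size $\rho$ cause a drift of size only $\rho^2$, is familiar from stochastic dynamics near a manifold \cite{Katz} and from the edge of stability \cite{ALP,DNL}. The correction is also related to the ravine decomposition in \cite{DDJ}. Those works use a manifold of minimizers or a separated part of the spectrum, and our full sample result assumes neither. In the mini-batch scenario the conclusion fails. There the step size depends on the sampled function, and we show that this bias can drive a persistent rotation.

For $\eta_k$ of order $k^{-\alpha}$, $\alpha>1/2$, and $\varepsilon_k$ of order $k^{-\sigma}$, $\sigma>1$, bounded runs behave as follows.
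\begin{center}
\begin{tabular}{|l|l|l|}
\hline
 & full sample & mini-batch\\ \hline
$\alpha\le1$ & may fail to converge & may fail to converge\\ \hline
$\alpha>1$, $\sigma<2$ & converge & may fail to converge\\ \hline
$\alpha>1$, $\sigma>2$ & converge & converge a.s.\\ \hline
\end{tabular}
\end{center}
For $\alpha>1$ and $\sigma=2$, full sample runs converge and the mini-batch case is left open. The contributions are the following.
\begin{itemize}
\item Convergence of the iterates is proved in the full sample scenario for all nonincreasing summable tolerances. To our knowledge, this is new already for the unconstrained deterministic gradient method.
\item In the mini-batch scenario, convergence is proved under faster decay, or under a regularity condition on the common stationary points of the $f_i$.
\item Counterexamples show that the thresholds $\alpha=1$ and $\sigma=2$ cannot be lowered. A further example shows that summable but nonmonotone errors can prevent the gradient method from converging on a polynomial.
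\end{itemize}

Section 2 collects notation and two technical lemmas, and Section 3 recalls the method. Convergence is analyzed in Section 4. Section 5 contains the counterexamples and Section 6 the conclusions.

\section{Preliminaries}

Let $S=\{x:Ax=b\}$, let $\pi_S$ be the orthogonal projection on $S$, and let $P$ be the orthogonal projector on $\ker A$. We write $F$ and $F_i$ for the restrictions of $f$ and $f_i$ to $S$, viewed as a Euclidean space. Thus $\nabla F=P\nabla f$, and $u\in S$ is stationary for \eqref{problem} if $\nabla F(u)=0$.

An inexact projection of $y$ with tolerance $\eta$ is any point $\tilde\pi_S(y)=y-A^T\tilde\lambda$ with $\|AA^T\tilde\lambda-Ay+b\|\le\eta$. Equivalently,
\begin{equation}\label{inexact}
\tilde\pi_S(y)=\pi_S(y)+e,\qquad Pe=0,\qquad \|Ae\|\le\eta .
\end{equation}
In particular $\|e\|\le C_A\eta$, where $C_A=\|A^T(AA^T)^{-1}\|$.

A $C^1$ function $F$ is a \emph{KL function} if the following holds for every compact set $\Omega$ on which $F$ has a constant value $F^*$. There are $\epsilon>0$ and a continuous concave function $\Theta$ on $[0,\epsilon)$, of class $C^1$ on $(0,\epsilon)$, with $\Theta(0)=0$ and $\Theta'>0$, such that
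\begin{equation}\label{KL}
\Theta'(F(u)-F^*)\,\|\nabla F(u)\|\ge1
\end{equation}
whenever $\dist(u,\Omega)<\epsilon$ and $0<F(u)-F^*<\epsilon$. This is equivalent to the usual pointwise definition \cite[Lemma 6]{BST}. Real analytic functions and $C^1$ semialgebraic functions are KL functions \cite{Loj,Kur}.

The first lemma is well known.

\begin{lemma}\label{matrix}
If $\phi:\R\to\R$ is $1$-Lipschitz and $H,H'$ are symmetric matrices, then $\|\phi(H)-\phi(H')\|_F\le\|H-H'\|_F$ in the Frobenius norm.
\end{lemma}
\begin{proof}
Take orthonormal eigenbases with $He_i=h_ie_i$ and $H'e'_j=h'_je'_j$. Then $e_i^T(\phi(H)-\phi(H'))e'_j=(\phi(h_i)-\phi(h'_j))e_i^Te'_j$, whose modulus is at most $|e_i^T(H-H')e'_j|$. Square and sum.
\end{proof}

The second lemma is a version of the tail sum argument of \cite{HT,QMLM} that works for every monotone summable error sequence.

\begin{lemma}\label{length}
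Let $F$ be a KL function, $\{z_k\}$ a bounded sequence, $a_k\ge0$, and $\{V_k\}$ a real sequence bounded from below. Let $\{\gamma_k\}$ be positive, nonincreasing and summable, and put $R_k=\sum_{j\ge k}\gamma_j^2$. Suppose that for some $\kappa>0$ and all large $k$
\begin{itemize}
\item[a)] $V_{k+1}\le V_k-\kappa a_k^2+O(\gamma_k^2)$,
\item[b)] $\|\nabla F(z_k)\|+\|z_{k+1}-z_k\|=O(a_k+\gamma_k)$,
\item[c)] $|V_k-F(z_k)|=O(a_k^2+R_k)$.
\end{itemize}
Then $\{z_k\}$ has finite length and converges to a critical point of $F$.
\end{lemma}
\begin{proof}
By a), $\sum a_k^2<\infty$ and $V_k$ has a limit $F^*$. By c), $F(z_k)\to F^*$, so \eqref{KL} applies with $\Omega$ the set of accumulation points of $\{z_k\}$. Put $\mu_k=a_k+\gamma_k$ and $E_k=V_k-F^*+KR_k$. For $K$ large enough and all large $k$,
\[
E_k-E_{k+1}\ge\tfrac\kappa2\mu_k^2 .
\]
Hence $E_k$ is positive and decreases to zero. By c), there is $K'>0$ such that
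\[
E_k\le(F(z_k)-F^*)+K'\mu_k^2+K'R_k ,
\]
so one of these three terms is at least $E_k/3$.

If it is the first, then b), \eqref{KL} and concavity give $1/\mu_k=O(\Theta'(E_k/3))$. If it is the second, then $1/\mu_k=O(E_k^{-1/2})$. For the third, define $\omega(\tau)=1/\gamma_j$ on $(R_{j+1},R_j]$. This function is nonincreasing, and its integral is $\sum\gamma_j<\infty$. If $K'R_k\ge E_k/3$, then $1/\mu_k\le1/\gamma_k\le\omega(E_k/(3K'))$.

Adding the three bounds, we obtain a nonincreasing function $\chi$, integrable at $0$, with $1/\mu_k\le\chi(E_k)$ for all large $k$. Therefore
\[
\mu_k\le\frac2\kappa(E_k-E_{k+1})\chi(E_k)\le\frac2\kappa\int_{E_{k+1}}^{E_k}\chi(\tau)\,d\tau .
\]
Thus $\sum\mu_k<\infty$, and b) completes the proof.
\end{proof}

\section{The Method}

We recall the algorithm of \cite{IPAS}. A sample consists of indices drawn independently of each other and of the past, with probabilities $w_i$. For a sample $\N$, the average of the corresponding local functions is denoted by $f_{\N}$. All projections in iteration $k$ have tolerance $\eta_k$.

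\medskip
\noindent{\bf Algorithm 1: IPAS}
\begin{itemize}
\item[\bf S0] {\it Initialization.} Choose $x_0$, $N_0\le N$, $\beta,c,c_1,t_{\min}\in(0,1)$ and $C>0$.
\item[\bf S1] {\it Subsampling.} If $N_k<N$, draw a sample $\N_k$ of size $N_k$. Otherwise let $f_{\N_k}=f$.
\item[\bf S2] {\it Search direction.} Let $p_k=\tilde\pi_S(x_k-\nabla f_{\N_k}(x_k))-x_k$. If $N_k=N$ and
\begin{equation}\label{desc}
\nabla f(x_k)^Tp_k\le-c\|p_k\|^2
\end{equation}
fails, end the iteration with $x_{k+1}=\tilde\pi_S(x_k)$.
\item[\bf S3] {\it Step size.} Let $t_k$ be the first $t\in\{1,\beta,\beta^2,\dots\}$ with
\begin{equation}\label{ls}
f_{\N_k}(x_k+tp_k)\le f_{\N_k}(x_k)+c_1t\nabla f_{\N_k}(x_k)^Tp_k+\varepsilon_k .
\end{equation}
If $N_k<N$, backtracking also stops once $t<t_{\min}$. Put $\bar x_k=x_k+t_kp_k$.
\item[\bf S4] {\it Additional sampling.} If $N_k=N$, end the iteration with $x_{k+1}=\bar x_k$. Otherwise draw a sample $\D_k$ of size $D_k\le N-1$ and let $s_k=\tilde\pi_S(x_k-\nabla f_{\D_k}(x_k))-x_k$.
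\item[\bf S5] {\it The update.} If
\begin{equation}\label{test}
f_{\D_k}(\bar x_k)\le f_{\D_k}(x_k)-c\|s_k\|^2+C\varepsilon_k,
\end{equation}
let $x_{k+1}=\bar x_k$. Otherwise let $x_{k+1}=x_k$ and choose $N_k<N_{k+1}\le N$.
\end{itemize}

An iteration is called \emph{successful} if $\bar x_k$ is accepted, \emph{unsuccessful} if it ends in S2, and \emph{rejected} if \eqref{test} fails. Only rejections change the sample size, so there are fewer than $N$ of them.

Throughout, $\{\eta_k\}$ and $\{\varepsilon_k\}$ are positive and nonincreasing, with $\sum\eta_k^2<\infty$ and $\sum\varepsilon_k<\infty$. Only the monotonicity of $\{\varepsilon_k\}$ is added to the conditions of \cite{IPAS}.

\section{Convergence analysis}

\begin{assumption}\label{A1}
All $f_i$ are bounded from below and have $L$-Lipschitz gradients.
\end{assumption}

\begin{assumption}\label{A2}
All $f_i$ have locally Lipschitz Hessians, and $F$ is a KL function.
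\end{assumption}

The first assumption is that of \cite{IPAS}. The second holds if the $f_i$ are all analytic, or all semialgebraic and $C^3$. Both are in force in this section, and the constants in $O(\cdot)$ may depend on the run.

Write $x_k=u_k+v_k$ with $u_k=\pi_S(x_k)$. By \eqref{inexact},
\begin{equation}\label{pk}
p_k=-P\nabla f_{\N_k}(x_k)+e_k-v_k,\qquad Pe_k=0,\qquad\|e_k\|\le C_A\eta_k .
\end{equation}
A successful iteration therefore gives
\begin{equation}\label{split}
u_{k+1}=u_k-t_kP\nabla f_{\N_k}(x_k),\qquad v_{k+1}=(1-t_k)v_k+t_ke_k .
\end{equation}
An unsuccessful one gives $u_{k+1}=u_k$ and $\|v_{k+1}\|\le C_A\eta_k$. The next two lemmas follow the corresponding arguments of \cite{IPAS}.

\begin{lemma}\label{feas}
All step sizes are at least $\tl:=\beta\min\{t_{\min},2c(1-c_1)/L\}$, and
\[
\|v_k\|=O(\hat\eta_k),\qquad\hat\eta_k:=\eta_{\lfloor k/2\rfloor}+(1-\tl)^{k/2}.
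\]
\end{lemma}
\begin{proof}
If $N_k<N$, then $t_k\ge\beta t_{\min}$. If $N_k=N$, then \eqref{desc} and the descent lemma show that \eqref{ls} holds for $t\le2c(1-c_1)/L$. After the last rejection we have $\|v_{k+1}\|\le(1-\tl)\|v_k\|+C_A\eta_k$. Iterate this inequality and split the resulting sum at $\lfloor k/2\rfloor$.
\end{proof}

We begin with the mini-batch scenario. Define
\[
a_k^2=\sum_{i=1}^Nw_i\|P\nabla f_i(x_k)\|^2,\qquad Z=\{u\in S:\nabla F_i(u)=0\text{ for all }i\}.
\]

\begin{lemma}\label{mb}
Almost surely in the mini-batch scenario, for all large $k$,
\begin{equation}\label{mbdesc}
f(x_{k+1})\le f(x_k)-ca_k^2+C\varepsilon_k,\qquad\|u_{k+1}-u_k\|=O(a_k).
\end{equation}
Consequently $\sum a_k^2<\infty$, and all accumulation points belong to $Z$.
\end{lemma}
\begin{proof}
Let $B_k$ be the event that $N_k<N$ and, for some $i$,
\[
f_i(\bar x_k)>f_i(x_k)-c\|P\nabla f_i(x_k)\|^2+C\varepsilon_k .
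\]
It is determined before $\D_k$ is drawn. On $B_k$, with conditional probability at least $(\min_jw_j)^{N-1}$, the sample $\D_k$ consists of copies of such an $i$. Then $\|s_k\|\ge\|Ps_k\|=\|P\nabla f_i(x_k)\|$, and the iteration is rejected. There are fewer than $N$ rejections, so $\sum\mathbb P(B_k)<\infty$ and a.s. only finitely many $B_k$ occur.

In the mini-batch scenario all late iterations are successful. Averaging the reverse inequalities with weights $w_i$ gives the first part of \eqref{mbdesc}, and \eqref{split} gives the second. The remaining claims follow since $f$ is bounded from below and $v_k\to0$.
\end{proof}

\begin{lemma}\label{mbfast}
Suppose that
\begin{equation}\label{fast}
\sum_{k\ge1}\Big(\sqrt{\varepsilon_k}+\sqrt{\eta_k/k}\Big)<\infty .
\end{equation}
Then a.s. every bounded mini-batch run converges to a point of $Z$.
\end{lemma}
\begin{proof}
The sequence $\gamma_k=(\varepsilon_k+\hat\eta_{\lfloor k/2\rfloor}/k)^{1/2}$ is nonincreasing and summable, so $k\gamma_k\to0$. Hence
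\[
\hat\eta_k\le k\gamma_k^2=O(\gamma_k),\qquad \sum_{j\ge k}\gamma_j^2\ge\sum_{j=k}^{2k}\frac{\hat\eta_k}{j}\ge\frac{\hat\eta_k}2 .
\]
On a bounded run, $\|\nabla F(u_k)\|\le a_k+O(\hat\eta_k)$ and $|f(x_k)-F(u_k)|=O(\hat\eta_k)$. Together with \eqref{mbdesc}, this verifies the conditions of Lemma \ref{length} for $z_k=u_k$ and $V_k=f(x_k)$.
\end{proof}

Condition \eqref{fast} is not needed for nondegenerate problems. Call $Z$ \emph{regular} if, near each of its points, it is a $C^3$ submanifold of $S$ and $\dist(u,Z)=O(\max_i\|\nabla F_i(u)\|)$. The following argument is in the spirit of \cite{Katz}.

\begin{lemma}\label{mbreg}
If $Z$ is regular and $\sum\eta_k<\infty$, then a.s. every bounded mini-batch run converges to a point of $Z$.
\end{lemma}
\begin{proof}
Let $\bar u\in Z$ be an accumulation point. Near $\bar u$, the nearest point map $\Pi$ onto $Z$ is $C^2$, and $D\Pi(y)$ is the orthogonal projector on the tangent space for $y\in Z$. Since $\nabla F_i$ vanishes on $Z$, we have $\nabla^2F_i(y)D\Pi(y)=0$, and by symmetry $D\Pi(y)\nabla^2F_i(y)=0$. Expansion at $y=\Pi(u)$ gives $D\Pi(u)\nabla F_i(u)=O(\dist(u,Z)^2)$.

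Thus, for large $k$ and $u_k$ in a small fixed ball around $\bar u$, regularity and \eqref{split} yield
\[
\|u_k-\Pi(u_k)\|=O(a_k+\hat\eta_k),\qquad\|\Pi(u_{k+1})-\Pi(u_k)\|=O(a_k^2+\hat\eta_k).
\]
The first bound and the steps $u_{k+1}-u_k$ tend to zero, and the second bound is summable. A late iterate close enough to $\bar u$ therefore keeps all later ones in the ball. Then $\Pi(u_k)$ converges, and so do $u_k$ and $x_k$.
\end{proof}

We turn to the full sample scenario. The key step is a statement about perturbed gradient sequences.

\begin{lemma}\label{gradient}
Let $F$ be a KL function with locally Lipschitz Hessian, and let $\{\delta_k\}$ be positive, nonincreasing and summable. Suppose that $\{u_k\}$ is bounded and that, with $g_k=\nabla F(u_k)$, $0<\tl\le t_k\le1$ and $\kappa>0$,
\begin{align}
u_{k+1}&=u_k-t_kg_k+O(\delta_k),\label{g1}\\
F(u_{k+1})&\le F(u_k)-\kappa\|g_k\|^2+O(\delta_k).\label{g2}
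\end{align}
Then $\{u_k\}$ converges to a critical point of $F$.
\end{lemma}
\begin{proof}
By \eqref{g2}, $g_k\to0$. All estimates below are for large $k$. Define
\[
\phi(h)=\begin{cases}0,&h\le0,\\ h,&0\le h\le1,\\ 1/h,&h\ge1,\end{cases}\qquad\psi(h)=1-h\phi(h).
\]
With $H_k=\nabla^2F(u_k)$, put
\[
z_k=u_k-\phi(H_k)g_k,\qquad q_k=\psi(H_k)g_k,\qquad\zeta_k=\|g_k\|^2+\delta_k .
\]
Since $z_k-u_k\to0$, it suffices to apply Lemma \ref{length} to $\{z_k\}$.

\emph{The corrected sequence.} Taylor expansion at $u_k$ gives
\begin{equation}\label{gradz}
\nabla F(z_k)=q_k+O(\zeta_k),\qquad g_{k+1}=g_k-t_kH_kg_k+O(\zeta_k).
\end{equation}
By Lemma \ref{matrix}, $\phi(H_{k+1})-\phi(H_k)=O(\|g_k\|+\delta_k)$. It follows that
\[
\phi(H_{k+1})g_{k+1}-\phi(H_k)g_k=-t_kH_k\phi(H_k)g_k+O(\zeta_k).
\]
Subtracting this from the expression for $u_{k+1}-u_k$ in \eqref{g1}, we obtain
\begin{equation}\label{stepz}
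z_{k+1}-z_k=-t_kq_k+O(\zeta_k).
\end{equation}
The Hessian equals $H_k+o(1)$ on the segment $[z_k,z_{k+1}]$, so
\begin{equation}\label{taylor}
\begin{split}
F(z_{k+1})-F(z_k)={}&-t_k\|q_k\|^2+\tfrac12t_k^2q_k^TH_kq_k\\
&+o(\|q_k\|^2)+O(\|q_k\|\zeta_k+\zeta_k^2).
\end{split}
\end{equation}
As $\psi$ vanishes on $[1,\infty)$, we have $q_k^TH_kq_k\le\|q_k\|^2$. Using $\tl\le t_k\le1$ and Young's inequality, we get
\begin{equation}\label{descz}
F(z_{k+1})\le F(z_k)-\tfrac14\tl\|q_k\|^2+O(\zeta_k^2).
\end{equation}

\emph{The size of the oscillation.} Let $\Delta_k=\max\{0,F(u_k)-F(z_k)\}$. We have
\[
F(u_k)-F(z_k)=g_k^T\big(\phi(H_k)-\tfrac12H_k\phi(H_k)^2\big)g_k+o(\|g_k\|^2).
\]
Here $\phi-\frac12h\phi^2\ge\frac12\phi$, and $\frac12\phi+\psi^2$ is continuous and positive. The matrices $H_k$ are bounded, so
\begin{equation}\label{equiv}
\Delta_k=O(\|g_k\|^2),\qquad\|g_k\|^2=O(\Delta_k+\|q_k\|^2).
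\end{equation}
By \eqref{taylor}, $|F(z_{k+1})-F(z_k)|=O(\|q_k\|^2+\zeta_k^2)$. Combining this with \eqref{g2} and $\zeta_k^2=o(\|g_k\|^2+\delta_k)$ gives
\[
F(u_{k+1})-F(z_{k+1})\le\Delta_k-\tfrac\kappa2\|g_k\|^2+O(\|q_k\|^2+\delta_k).
\]
By the first part of \eqref{equiv}, there is $\theta\in(0,1)$ with $\Delta_{k+1}\le(1-\theta)\Delta_k+O(\|q_k\|^2+\delta_k)$. Convexity of the square then yields
\begin{equation}\label{delta}
\Delta_{k+1}^2\le(1-\theta)\Delta_k^2+O(\|q_k\|^4+\delta_k^2).
\end{equation}

\emph{The merit function.} Put $V_k=F(z_k)+K\Delta_k^2$. The second part of \eqref{equiv} gives $\zeta_k=O(\Delta_k+\|q_k\|^2+\delta_k)$. Add $K$ times \eqref{delta} to \eqref{descz}. Fix $K$ large enough to absorb the term $O(\Delta_k^2)$, and then use $q_k\to0$ to absorb $O(\|q_k\|^4)$. The result is
\[
V_{k+1}\le V_k-\tfrac18\tl\|q_k\|^2-\Delta_k^2+O(\delta_k^2).
\]
This is condition a) of Lemma \ref{length}, with $\gamma_k=\delta_k$ and with $\|q_k\|+\Delta_k$ in the role of $a_k$. Condition b) follows from \eqref{gradz}, \eqref{stepz} and the bound on $\zeta_k$. Condition c) and the lower bound on $V_k$ are immediate.
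\end{proof}

\noindent{\bf Remark.} The sequence $\{u_k\}$ itself need not have finite length. Apply the line search \eqref{ls} with $\beta=c_1=1/4$ to the gradient method for $F(u)=u^2$. If $u_k^2\le\varepsilon_k$, then $u_{k+1}=-u_k$. Otherwise $u_{k+1}=u_k/2$. Starting from $u_0=\sqrt{\varepsilon_0}$, we get $|u_k|\ge\sqrt{\varepsilon_k}/2$ for all $k$. The length is thus infinite whenever $\sum\sqrt{\varepsilon_k}=\infty$.

After rescaling $F$, Lemma \ref{gradient} applies to step sizes in any compact subinterval of $(0,\infty)$. It therefore also covers safeguarded spectral gradient methods with the Li--Fukushima rule.

\begin{theorem}\label{main}
Suppose that Assumptions A\ref{A1} and A\ref{A2} hold and $\sum\eta_k<\infty$.
\begin{itemize}
\item[a)] Every bounded run of IPAS that reaches the full sample converges to a stationary point of \eqref{problem}.
\item[b)] If $Z$ is empty, or $Z$ is regular, or \eqref{fast} holds, then a.s. every bounded run converges to a stationary point of \eqref{problem}.
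\end{itemize}
\end{theorem}
\begin{proof}
Part b) follows from a) and Lemmas \ref{mb}--\ref{mbreg}. To prove a), recall that $v_k\to0$.

If there are finitely many successful iterations, then $u_k$ is eventually a fixed point $u^*$. Thus $x_k\to u^*$, and $p_k\to-\nabla F(u^*)$ by \eqref{pk}. The failure of \eqref{desc} gives in the limit $\|\nabla F(u^*)\|^2\le c\|\nabla F(u^*)\|^2$, so $u^*$ is stationary.

Otherwise, put $\delta_k=\varepsilon_k+\hat\eta_k$ and consider a late successful iteration. By \eqref{split} and Lemma \ref{feas}, it satisfies \eqref{g1}. By \eqref{desc}, \eqref{ls} and $\|p_k\|\ge\|P\nabla f(x_k)\|$,
\[
f(x_{k+1})\le f(x_k)-cc_1\tl\|P\nabla f(x_k)\|^2+\varepsilon_k .
\]
Replacing $x_k,x_{k+1}$ by $u_k,u_{k+1}$ changes each term by $O(\hat\eta_k)$, because the run is bounded. This gives \eqref{g2}. Unsuccessful iterations leave $u_k$ unchanged, and every subsequence of $\{\delta_k\}$ is nonincreasing and summable. Lemma \ref{gradient}, applied along the successful iterations, completes the proof.
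\end{proof}

\section{Counterexamples}

In the first two examples the functions are specified near a compact set that contains all iterates and trial points. They are extended by multiplication with a compactly supported semialgebraic $C^3$ cutoff, so that Assumptions A\ref{A1} and A\ref{A2} hold.

We first show that summability of the projection tolerances is necessary in both scenarios.

\begin{theorem}\label{exeta}
Suppose that $\sum\eta_k=\infty$. For any $\{\varepsilon_k\}$, any $N_0\le N$ and any $\beta,c,c_1,t_{\min},C$, there are a problem, a starting point and admissible inexact projections for which $N_k\equiv N_0$ and $\{x_k\}$ is bounded but not convergent.
\end{theorem}
\begin{proof}
Let $x=(u,y_1,y_2)$, with constraints $y_1=y_2=0$. For $|u|\le2$ and $|y_j|\le1$, let all local functions equal
\[
f(x)=(4+u)y_1+(4-u)y_2 .
\]
We take $s_k=p_k$ and put $K=2/(1-c_1)$. On this set $f(x+p)\le f(x)+\nabla f(x)^Tp+\|p\|^2$. Hence \eqref{desc}, \eqref{ls} and \eqref{test} all hold with $t_k=1$ as soon as
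\begin{equation}\label{suff}
\nabla f(x_k)^Tp_k\le-K\|p_k\|^2 .
\end{equation}
The projection may return any $(y_1,y_2)$ of norm at most $\eta_k$. We keep one of these coordinates equal to $\nu_k>0$ and the other zero. Then $u$ decreases by $\nu_k$ when $y_1$ is active and increases by $\nu_k$ when $y_2$ is active. Start from $(0,\nu_0,0)$ with $\nu_0=1/(3K)$. Switch the active coordinate when $y_1$ is active and $u\le-1$, or when $y_2$ is active and $u\ge1$. Set
\[
\nu_{k+1}=\begin{cases}\min\{\eta_k,\nu_k/6\}&\text{at a switch},\\ \min\{\eta_k,\nu_k-K\nu_k^2\}&\text{otherwise}.\end{cases}
\]
Then $|u|\le2$ throughout. At a switch, $\nabla f(x_k)^Tp_k\le-2\nu_k+6\nu_{k+1}\le-\nu_k$ and $\|p_k\|^2\le3\nu_k^2$. Otherwise, $\nabla f(x_k)^Tp_k\le-2K\nu_k^2$ and $\|p_k\|^2\le2\nu_k^2$. So \eqref{suff} always holds.

If there were a last switch, then $\sum\nu_k<\infty$ and $\prod(1-K\nu_k)>0$. After that switch,
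\[
\nu_{k+1}/\eta_{k+1}\ge\min\{1,(1-K\nu_k)\nu_k/\eta_k\},
\]
so $\nu_k/\eta_k$ would be bounded away from zero. This contradicts $\sum\eta_k=\infty$. The same argument shows that a first switch occurs. Hence $u$ crosses $[-1,1]$ infinitely often.
\end{proof}

The next example separates the two scenarios. It has three amplitudes $\tau_j$, which one local function decreases and the others increase. The line search shortens the increasing steps when $\tau_j^r$ is large compared with $\sqrt{\varepsilon_k}$. This feedback holds the amplitudes at levels that depend on an angle, and the resulting force always turns that angle in the same direction.

\begin{theorem}\label{exmb}
Let $1<\sigma<2$. There are a semialgebraic problem with $N=4$ satisfying Assumptions A\ref{A1} and A\ref{A2}, and a constant $C$, with the following property. Run IPAS with exact projections, $N_0=D_k=1$, $\beta=c_1=1/4$ and $\varepsilon_k=(k+k_0)^{-\sigma}$ from a suitable starting point. With probability tending to one as $k_0\to\infty$, the sample size never increases, the iterates are bounded, and their accumulation points fill a circle.
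\end{theorem}
\begin{proof}
Count iterations from $k_0$, so that $\varepsilon_k=\rho_k^2$ with $\rho_k=k^{-\sigma/2}$. Fix an integer $r\ge2$ with $\sigma(r+1)\le2r$. The variables on $S$ are $\xi,\tau\in\R^3$ and $z\in\R^2$. The only constraint sets a ninth variable to zero. Let $\vartheta$ be the polar angle of $z$, and for $j=1,2,3$ put
\[
\vartheta_j=\vartheta-2\pi j/3,\qquad h_j=4(2-\sin\vartheta_j)^{16},\qquad Y_j=h_j\tau_j^r .
\]
Near $\{\|\xi\|\le1,\ \|\tau\|\le1,\ 1\le\|z\|\le2\}$ define
\begin{align*}
f_0&=\frac12\|\xi\|^2+\sum_{j=1}^3\Big(1+\frac{\cos\vartheta_j}9\Big)\frac{\tau_j^{r+1}}{r+1},&w_0&=\frac34,\\
f_j&=2(\xi_j-Y_j)^2-\frac{16\,\tau_j^{r+1}}{r+1},&w_j&=\frac1{12}.
\end{align*}
These functions are semialgebraic, since $\cos\vartheta_j$ and $\sin\vartheta_j$ are linear in $z/\|z\|$. Start in $S$ with $\xi=0$, $\|z\|=1$, $\tau_j>0$ and $Y_j=\rho_{k_0}/3$.

Let $i_k$ be the independent indices used in S1 while $N_k=1$. Put $\omega=\sigma(r-1)/(2r)\in(0,1)$ and $\ell_k=\lceil k^{\omega/2}\rceil$, and let $W_k=\{k-\ell_k,\dots,k-1\}$. Let $\mathcal E$ be the following event. For every $k$ with $k-\ell_k>k_0$, the relative frequencies over $l\in W_k$ of $\{i_l=i\}$ and $\{i_{l-1}=0,\ i_l=j\}$ are within $10^{-3}$ of $w_i$ and $1/16$, for all $i=0,\dots,3$ and $j=1,2,3$. Hoeffding's inequality, applied separately to even and odd $l$, and a union bound show that $\mathbb P(\mathcal E)\to1$ as $k_0\to\infty$.

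We claim that on $\mathcal E$, for large $k_0$, every iterate $x_k$ satisfies
\begin{equation}\label{inv}
1\le\|z\|\le2,\qquad|\xi_j|\le8\rho_k,\qquad\tau_j>0,\qquad\tfrac1{10}\le Y_j/\rho_k\le1 .
\end{equation}
Below, the constants depend only on $r$ and $\sigma$, and $o(\cdot)$ is uniform in $k\ge k_0$ as $k_0\to\infty$.

\emph{One iteration.} Assume \eqref{inv} at iteration $k$. Then $\tau_j$ is of exact order $\rho_k^{1/r}$, and all four gradients are $O(\rho_k)$. Hence $f_i(\bar x_k)-f_i(x_k)+c\|\nabla f_i(x_k)\|^2=O(\rho_k^2)$ for every $i$. So \eqref{test} holds for every $\D_k$ if $C$ is large enough.

Within distance $O(\rho_k)$ of $x_k$, the Hessians of $f_0$ and $f_j$ differ by $o(1)$ from those of $\frac12\|\xi\|^2$ and $2\xi_j^2$. If $i_k=0$, the unit step is therefore accepted, and it resets $\xi$ to zero. If $i_k=j$, then $\|\nabla f_j\|^2=16(\xi_j-Y_j)^2+256\tau_j^{2r}+o(\rho_k^2)$, and \eqref{ls} for $t=1$ reads
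\begin{equation}\label{unit}
20(\xi_j-Y_j)^2-192\tau_j^{2r}+o(\rho_k^2)\le\rho_k^2 .
\end{equation}
Note that $192\tau_j^{2r}\le12Y_j^2$. If $i_{k-1}=0$ and $i_k=j$, then $\xi_j=0$, and we obtain the feedback rule
\begin{equation}\label{feedback}
t_k=1\ \text{ if }Y_j\le\rho_k/5,\qquad t_k\le\tfrac14\ \text{ if }Y_j\ge\rho_k/2 .
\end{equation}

The step in $z$ is orthogonal to $z$. Its size is $O(\rho_k^{1+1/r})$ if $i_k=0$, and $O(\rho_k^2)$ otherwise. The step in $\tau_j$ is $\tau_j^r(X_{j,k}+o(1))$, where
\[
X_{j,k}=16t_k\mathbf 1_{\{i_k=j\}}-\Big(1+\frac{\cos\vartheta_j}9\Big)\mathbf 1_{\{i_k=0\}} .
\]
In particular, $\tau_j$ stays positive. Now $\tau_j^{r-1}$ is of exact order $k^{-\omega}$, while $\log h_j$ and $\log\rho_k$ change by $o(k^{-\omega})$. Thus the increment of $\log(Y_j/\rho_k)$ is
\begin{equation}\label{incr}
r\tau_j^{r-1}(X_{j,k}+o(1)).
\end{equation}

\emph{Proof of the claim.} Suppose that \eqref{inv} holds before iteration $k$. In iteration $l$, $\|z\|^2$ increases by $O(\rho_l^2)$, and $\sum_{l\ge k_0}\rho_l^2=o(1)$. This gives the bound on $z$.

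Consider an iteration $l<k$ with $i_l=j$. If $t_l=1$, then \eqref{unit} gives $|\xi_j-Y_j|\le\rho_l$, so the new value $Y_j-3(\xi_j-Y_j)$ of $\xi_j$ has modulus at most $4\rho_l$. If $t_l\le1/4$, the new value is a convex combination of $\xi_j$ and $Y_j$. On $\mathcal E$, the vector $\xi$ vanishes at some iterate with index $l'\in[k/2,k]$. Hence $|\xi_j|\le4\rho_{l'}\le8\rho_k$ at $x_k$.

Suppose that $Y_j/\rho_k>1$ at $x_k$. By \eqref{incr} and $\ell_kk^{-\omega}=o(1)$, this ratio and $\tau_j$ vary only by factors $1+o(1)$ over $W_k\cap[k_0,\infty)$. The initial ratio is $1/3$, so $k-\ell_k>k_0$, and the ratio exceeds $1/2$ throughout $W_k$. By \eqref{feedback}, the mean of $X_{j,l}$ over $W_k$ is at most
\[
16\cdot\frac1{12}-12\cdot\frac1{16}-\frac89\cdot\frac34+0.03=-\frac1{12}+0.03<0 .
\]
By \eqref{incr}, the ratio decreased between iterates $k-\ell_k$ and $k$, which is a contradiction. If instead $Y_j/\rho_k<1/10$, the ratio is below $1/5$ throughout $W_k$. The mean of $X_{j,l}$ is then at least
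\[
16\cdot\frac1{16}-\frac{10}9\cdot\frac34-0.03=\frac16-0.03>0,
\]
and the ratio increased, again a contradiction. This proves \eqref{inv}, and no rejection occurs on $\mathcal E$.

\emph{Rotation.} If $i_k=0$, the angle $\vartheta$ changes by
\[
\arctan\Big(\frac1{9(r+1)\|z\|^2}\sum_{j=1}^3\tau_j^{r+1}\sin\vartheta_j\Big).
\]
Some index $j^*$ has $\sin\vartheta_{j^*}\ge1/2$. For each $j$ with $\sin\vartheta_j<0$, \eqref{inv} gives
\[
(\tau_j/\tau_{j^*})^r\le10h_{j^*}/h_j\le10(3/4)^{16}<1/8 .
\]
The sum is therefore at least $\tau_{j^*}^{r+1}/4$. So $\vartheta$ increases by at least a constant times $\rho_k^{1+1/r}\ge1/k$. By the strong law of large numbers, $\sum_{i_k=0}1/k=\infty$ a.s. The other iterations change $\vartheta$ by the summable amounts $O(\rho_k^2)$. Thus, a.s. on $\mathcal E$, the angle tends to infinity with vanishing increments, while $\xi\to0$, $\tau\to0$ and $\|z\|$ converges in $[1,2]$.
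\end{proof}

Finally, we show that Lemma \ref{gradient} is false without monotonicity of $\{\delta_k\}$.

\begin{theorem}\label{exmono}
Let $F(x,y,z)=z(3x^2y^3-2x^3)-y^9$. There is a bounded nonconvergent sequence $u_{k+1}=u_k-\nabla F(u_k)+e_k$ with $\sum\|e_k\|<\infty$ and
\[
F(u_{k+1})\le F(u_k)-\tfrac12\|\nabla F(u_k)\|^2+\tfrac12\|e_k\|^2 .
\]
\end{theorem}
\begin{proof}
We work in a box with $2\le z\le5$ and with $|x|,|y|$ so small that $\|\nabla^2F\|\le1$. There the inequality is the descent lemma. We have
\[
\nabla F=(0,-9y^8,0)\ \text{ if }x=0,\qquad\nabla F=(0,9(z-1)y^8,y^9)\ \text{ if }x=y^3 .
\]
Let $J$ be $[\rho,2\rho]$ or $[-2\rho,-\rho]$, with $\rho>0$ small. Take gradient steps on $x=0$ until $y$ passes the right end of $J$. Then move to the surface $x=y^3$ and take gradient steps, resetting $x=y^3$ after each, until $y$ passes the left end. Return to $x=0$.

The errors in this round trip affect only $x$, and their total size is $O(\rho^3)$. The second half has of order $\rho^{-7}$ steps. It changes $z$ by an amount of exact order $\rho^2$, with sign opposite to that of $y$. Hence $O(\rho^{-2})$ round trips carry $z$ across $[3,4]$, with total error $O(\rho)$.

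Do this for $\rho=2^{-j}$, $j\ge j_0$, alternating the sign of $J$. Moving to the left end of the next interval costs an error $O(2^{-j})$. The errors are summable, and $z$ crosses $[3,4]$ infinitely often.
\end{proof}

\section{Conclusions}

The two scenarios of IPAS need different conditions for convergence of the iterates. Once the full sample is reached, nonincreasing summable tolerances suffice, because the oscillations permitted by the line search move the iterates along the stationary set only at second order. On a mini-batch, the dependence of the step size on the sample can produce a larger drift at degenerate stationary points. The critical exponent for $\varepsilon_k$ then rises from $1$ to $2$. Square summable projection errors are not enough in either scenario.

Two cases remain open: the endpoint $\sigma=2$ in the mini-batch scenario, and nonmonotone summable $\{\varepsilon_k\}$ in the full sample scenario with exact projections.

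\end{document}
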